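\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\pa{\partial}
\def\la{\lambda}
\def\vep{\varepsilon}
\def\vph{\varphi}
\def\ov{\overline}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\ii{\mathrm i}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Exact boundary controllability for multidimensional quasilinear hyperbolic systems with glancing modes in a channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study symmetrizable quasilinear hyperbolic systems near a constant state in the channel $(0,L)\times\T^{d-1}$, $d\ge2$, controlled at both ends. If the multiplicities are constant and waves travel in both directions, some modes have zero speed along the channel, and the linearized system is not controllable in any time. We prove that the nonlinear system is locally exactly controllable in $H^s$, for integers $s>d/2+1$ and without loss of derivatives, under a nondegeneracy hypothesis on the nonlinearity. Generic symmetric systems satisfy it at every state for which the ends are noncharacteristic. For $d=2$, analytic coefficients, constant multiplicities and noncharacteristic ends, we find a necessary and sufficient condition. The proofs use the return method to refract the trapped rays out of the channel.
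\end{abstract}

\noindent{\bf Keywords:} quasilinear hyperbolic system, glancing mode, geometric control condition, exact boundary controllability, return method

\noindent{\bf MSC:} 35L50, 35L60, 93B05, 93C20

\section{Introduction and main results}

In one space dimension, quasilinear hyperbolic systems are locally exactly controllable from the boundary when no characteristic speed vanishes \cite{LiRao}; see \cite{HuOlive} for a survey of the linear theory. Control and stabilization problems with a zero speed are studied in \cite{Glass,HuWang,WangYang}. Coron, Glass and Wang \cite{CGW} discovered that the nonlinearity can overcome a vanishing speed. They use waves of the other families to reach a nearby constant state at which all speeds are nonzero.

In several dimensions, linear controllability is obstructed by rays that never meet the controls \cite{BLR,Ralston}. The results of Zhou and Lei \cite{ZhouLei} and Yao \cite{Yao} on quasilinear wave equations make geometric assumptions that exclude such rays. This paper treats general systems in a channel, where such rays are normally present at \emph{every} nearby constant state.

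Let $d\ge2$, $\T=\R/2\pi\mathbb Z$ and $Q=(0,L)\times\T^{d-1}$. We consider
\begin{equation}\label{sys}
\mathcal N(u):=\pa_tu+\sum_{j=1}^dA_j(u)\pa_ju=0,\qquad (t,x)\in[0,T]\times Q .
\end{equation}
The unknown takes values in an open set $\Omega\subset\R^n$ and the matrices $A_j$ are smooth. We assume that there is a smooth symmetric positive definite $S(u)$ such that all $SA_j$ are symmetric. We write $x=(x_1,x')$, $\xi=(\xi_1,\xi')$ and $A(u,\xi)=\sum\xi_jA_j(u)$. We fix $u^*\in\Omega$ and an integer $s>d/2+1$.

\begin{defn}
System \eqref{sys} is \emph{locally exactly controllable at $u^*$} if for every $\delta>0$ there are $T,\nu>0$ with the following property. Whenever $\|\vph-u^*\|_{H^s(Q)}\le\nu$ and $\|\psi-u^*\|_{H^s(Q)}\le\nu$, it has a solution $u\in C^0([0,T];H^s(Q))\cap C^1([0,T];H^{s-1}(Q))$ with
\[
u(0)=\vph,\qquad u(T)=\psi,\qquad \sup_t\|u(t)-u^*\|_{H^s(Q)}\le\delta .
\]
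\end{defn}

As in \cite{CGW}, no boundary condition is prescribed. The controls are the traces of $u$ at the two ends.

A \emph{mode} at $u$ is a pair $(\xi,\la)$, where $\xi\neq0$ and $\la$ is an eigenvalue of $A(u,\xi)$. It is \emph{glancing} if $e\cdot SA_1e=0$ for some corresponding eigenvector $e\ne0$. It is \emph{smooth} if the eigenvalue does not split when $(u,\xi)$ varies slightly. In that case $\la(u,\xi)$ is locally a smooth function, and on the eigenspace
\begin{equation}\label{V}
e\cdot SA_1e=V\,e\cdot Se,\qquad V:=\pa\la/\pa\xi_1 .
\end{equation}
So a smooth mode is glancing when its speed $V$ along the channel vanishes. The system has \emph{constant multiplicities} if all modes at $u^*$ are smooth.

Suppose that the multiplicities are constant and that $A_1(u^*)$ has eigenvalues of both signs. For the largest eigenvalue, $V$ has opposite signs as $\xi_1\to\pm\infty$. Hence there is a glancing mode for every $\xi'\neq0$, at every state near $u^*$. Its wave packets, written in \eqref{packet} below, stay in the channel, so none of the corresponding linearized systems is exactly controllable. Moving to another constant state is therefore not enough. We use instead the refraction that takes place \emph{during} a change of state.

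A smooth glancing mode with $\xi'=\eta$ is called \emph{deflectable} if there is a smooth local function $p(u,\xi_1)$, vanishing wherever $V(u,\xi_1,\eta)$ does, such that at this mode
\begin{equation}\label{ell}
\ell:=\frac{\pa p}{\pa\xi_1}\,\nabla_u\la+\nabla_up\;A_1\neq0 .
\end{equation}
Gradients in $u$ are row vectors. The usual choice is $p=V$.

A \emph{plane wave} is a smooth solution $w(t,x_1)$ of \eqref{sys} for $x_1\in[0,L]$. A state $u^0$ is \emph{$\delta$-accessible} if some plane wave with $\sup_t\|w(t)-u^*\|_{H^s(Q)}\le\delta$ equals $u^*$ near its initial time and $u^0$ near its final time. If $A_1(u^*)$ is invertible, all states close enough to $u^*$ are $\delta$-accessible (Proposition \ref{plane}). If not, the simple waves and Lie bracket conditions of \cite{CGW} can be used to produce accessible states. Our hypothesis is:

\begin{itemize}
\item[{\bf(H)}:] for all $\delta>0$ and $\eta\in\R^{d-1}\setminus\{0\}$, there is a $\delta$-accessible state $u^0$ such that $A_1(u^0)$ is invertible and every glancing mode at $u^0$ with $\xi'=\eta$ is smooth and deflectable.
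\end{itemize}

\begin{thm}\label{main}
If \emph{(H)} holds, then \eqref{sys} is locally exactly controllable at $u^*$.
\end{thm}

The state $u^0$ may depend on $\eta$, so (H) allows crossing eigenvalues.

In two dimensions we obtain a complete answer for a large class of systems. Given $\eta\ne0$, a \emph{glancing branch} consists of a smooth eigenvalue $\la$ and a function $k(u)$ such that $V(u,k(u),\eta)\equiv0$. Its cut-off frequency is $\omega(u):=\la(u,k(u),\eta)$. We set
\begin{equation}\label{ab}
\alpha:=\nabla k\,A_1-\nabla\omega,\qquad
\beta:=\nabla k\,\big(A(u,k,\eta)-\omega I\big).
\end{equation}
The identity $\alpha\equiv0$ says that $(k,\omega)$ is an entropy--flux pair of the one-dimensional system.

\begin{thm}\label{iff}
Let $d=2$ and $\eta=1$. Assume that $A_1,A_2$ are real analytic, that the multiplicities are constant and that $A_1(u^*)$ is invertible. Then \eqref{sys} is locally exactly controllable at $u^*$ if and only if no analytic glancing branch defined in a neighborhood of $u^*$ satisfies $\alpha\equiv\beta\equiv0$.
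\end{thm}

\begin{cor}
Under the assumptions of Theorem \ref{iff}, suppose that every glancing mode at $u^*$ is genuinely nonlinear, that is, $\nabla_u\la\cdot r\neq0$ for a corresponding eigenvector $r$. Then \eqref{sys} is locally exactly controllable at $u^*$.
\end{cor}

\begin{proof}
If $\beta=0$, then $\nabla k=(Se)^{tr}$ with $e$ in the eigenspace. If also $\alpha=0$, then $\nabla_u\la\cdot r=\nabla\omega\cdot r=e\cdot SA_1r$, which vanishes by polarization of \eqref{V}.
\end{proof}

The next proposition makes (H) easy to verify.

\begin{prop}\label{suff}
Each of the following conditions implies \emph{(H)}.
\begin{itemize}
\item[\bf(H1):] The multiplicities are constant, and \eqref{ell} holds with $p=V$ at every glancing mode at $u^*$, including those with $\xi'=0$.
\item[\bf(H2):] The $A_j$ are analytic, the multiplicities are constant, $A_1(u^*)$ is invertible, and for no $\eta\neq0$ is there an analytic glancing branch in a neighborhood of $u^*$ with $\alpha\equiv0$.
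\end{itemize}
Moreover, in the Fr\'echet space of smooth symmetric $(A_1,\dots,A_d)$ on $\Omega$, a residual set of systems satisfies \emph{(H)} at every $u^*$ where $A_1(u^*)$ is invertible.
\end{prop}

\begin{proof}
We start with an observation that is used throughout. Let $A_1(u)$ be invertible. Then no glancing mode has $\xi'=0$. Since glancing is a closed condition, glancing modes satisfy $|\xi_1|\le C|\xi'|$, locally uniformly in $u$. Also $\det(A(u,\xi)-\la)$ has degree $n$ in $\xi_1$, so a smooth eigenvalue is a nonconstant analytic function of $\xi_1$. Thus, if all glancing modes with $\xi'=\eta$ are smooth, there are finitely many.

Assume (H1). By compactness, its conditions persist at nearby states, so we only need accessible states with $A_1$ invertible. If $A_1(u^*)$ is singular, then $\xi=(1,0)$, $\la=0$ is glancing. By homogeneity, \eqref{ell} reads $\nabla_u\la\,A_1\ne0$ there. So $\nabla_u\la\cdot r\neq0$ for an eigenvector $r$ of $A_1(u^*)$ with nonzero eigenvalue, which is condition (H1) of \cite{CGW}. A small smooth simple wave of that family crosses the channel and leaves behind the required state.

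That (H2) implies (H) follows from Proposition \ref{branches}. It gives states arbitrarily close to $u^*$ at which $\alpha\ne0$ on every branch, and for $p=\xi_1-k(u)$ we have $\ell=-\alpha$.

For the last claim, let $\mathcal J$ be the space of $1$-jets of $(A_j)$ at a point. Call a jet \emph{$\eta$-good} if $A_1$ is invertible, $A(\xi_1,\eta)$ has simple eigenvalues for all real $\xi_1$, and \eqref{ell} holds with $p=V$ at the glancing modes with $\xi'=\eta$. Symmetric matrices with a multiple eigenvalue have codimension two, so the first two conditions are dense. Under them, each of the finitely many $\ell$ is a linear function of $(\nabla_uA_j)$. This function is not zero. Indeed, for $\nabla_uA_j=I\otimes b_j$ with $\sum\xi_jb_j=0$ and $b_1\ne0$, we get $\ell=b_1A_1$. So $\eta$-good jets are dense.

All these conditions are semialgebraic. Hence the set of $(d-1)$-tuples of jets for which there is a unit $\eta$ making none of them $\eta$-good has dimension at most
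\[
(d-2)+(d-1)(\dim\mathcal J-1)<(d-1)\dim\mathcal J,
\]
and it is nowhere dense. Choose $d-1$ distinct points in each ball of a countable base of $\Omega$. For a residual set of systems, every ball then contains an $\eta$-good state for every $\eta$. This gives (H) wherever $A_1$ is invertible.
\end{proof}

\begin{rem}
The periods in $x'$ can be changed by rescaling. By extension and restriction, Theorem \ref{main} therefore also holds in any smooth bounded domain controlled on its whole boundary.
\end{rem}

\begin{rem}
Hypothesis (H) is not necessary (see Model 4), and we do not have a necessary and sufficient condition for $d\ge3$. Systems for which $A_1$ is singular at every state are not covered.
\end{rem}

Both theorems rest on Coron's return method \cite{Coron92}, which was brought to vanishing speeds in \cite{CGW}. We construct a small solution $\ov u$ along which every ray leaves the channel. During a long stay at a constant state, only nearly glancing rays survive. A passing wave then gives these rays a nonzero speed, and they leave during a second stay. Controllability near $\ov u$ is obtained with microlocal defect measures \cite{Gerard,Tartar} and a compactness--uniqueness argument as in \cite{BLR}. The description of rays at eigenvalue crossings goes back to Ivrii \cite{Ivrii} and Wakabayashi \cite{Waka}. Related ideas for wave equations are moving control regions \cite{LLTT} and the propagation of measures with rough coefficients \cite{BDL}.

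Section 2 constructs $\ov u$ under (H). Theorems \ref{main} and \ref{iff} are proved in Sections 3 and 4. Section 5 gives examples, and Appendix A proves a propagation result.

\section{Construction of the trajectory $\ov u$}

\begin{defn}
Let $u(t,x)$ be of class $C^1$. For $z=(t,x,\tau,\xi)$ with $\xi\ne0$, set $P(z)=S(u)(\tau I+A(u,\xi))$. On the characteristic set $\{\det P=0\}$, let $F(z)$ be the convex hull of the vectors
\[
\big(e\cdot\pa_\tau Pe,\ e\cdot\nabla_\xi Pe,\ -e\cdot\pa_tPe,\ -e\cdot\nabla_xPe\big),
\qquad e\in\ker P(z),\quad e\cdot Se=1 .
\]
Their first component is $1$. A \emph{ray} of $u$ is a locally Lipschitz curve $z(t)$ in the characteristic set with $\dot z\in F(z)$ almost everywhere. It is \emph{trapped} on an interval if $x(t)\in\ov Q$ throughout that interval.
\end{defn}

We use three properties.
\begin{itemize}
\item[(R1)] We have $|\dot x|\le C$ and $|\dot\tau|+|\dot\xi|\le C|\nabla_{t,x}u||\xi|$. Multiplying $(\tau,\xi)$ by a nonzero constant gives another ray. In a plane wave, $\xi'$ is constant.
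\item[(R2)] Near a smooth mode, $\tau=-\la$, $\dot x=\nabla_\xi\la$ and $\dot\xi_j=-\nabla_u\la\,\pa_ju$.
\item[(R3)] Let $u_l\to u$ in $C^1$, and let $z_l$ be rays of $u_l$ trapped on a compact interval, with $|\xi_l|=1$ at some time. Then a subsequence converges uniformly to a trapped ray of $u$.
\end{itemize}
The first two follow from the definition. The third is the compactness theorem for differential inclusions \cite[Chapter 4]{CLSW}, since $F$ is convex valued and upper semicontinuous in $(z,u,\nabla u)$.

\begin{prop}\label{plane}
Let $A_1(u^0)$ be invertible. There is $T_0>0$ such that, for all $|c|\le1$ and all small $\vep>0$, some plane wave $w$ equals $u^0$ for $t\le1-T_0$ and $u^0+\vep c$ for $t\ge T_0-1$. Moreover $w-u^0=O(\vep)$ in every $C^r$ norm.
\end{prop}

\begin{proof}
As in \cite{LiRao}, we exchange the roles of $t$ and $x_1$. The system $\pa_1w+A_1(w)^{-1}\pa_tw=0$ is symmetrized by $S$. Solve it with $w(t,0)=u^0+\vep\vartheta(t)c$, where $\vartheta$ is smooth, $\vartheta=0$ for $t\le0$ and $\vartheta=1$ for $t\ge1$. Small data theory \cite{Kato} and finite speed of propagation give the claims for $0\le x_1\le L$.
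\end{proof}

The next proposition is the refraction effect.

\begin{prop}\label{kick}
Let $u^0$ and $\eta$ be as in \emph{(H)}. There is $c$ such that, for all small $\vep>0$, no ray of $w$ with $\xi'=\eta$ that is trapped on $[-T_0,T_0]$ is glancing at both $-T_0$ and $T_0$.
\end{prop}

\begin{proof}
There are finitely many glancing modes at $u^0$ with $\xi'=\eta$. Choose $c$ with $\ell A_1(u^0)^{-1}c\neq0$ for each of them. By (R1), a ray starting from one of them stays within $O(\vep)$ of it. Hence (R2) applies and $\dot x_1=V=O(\vep)$. Since $\pa_1w=-A_1^{-1}\pa_tw$, along the ray we have
\begin{align*}
\frac{d}{dt}p(w,\xi_1)&=\nabla_up\,(\pa_tw+V\pa_1w)-\frac{\pa p}{\pa\xi_1}\nabla_u\la\,\pa_1w\\
&=\ell A_1(u^0)^{-1}\frac{d}{dt}w(t,x_1(t))+O(\vep^2).
\end{align*}
Initially $p=0$. At time $T_0$ we get $p=\vep\,\ell A_1(u^0)^{-1}c+O(\vep^2)\ne0$, so $V\neq0$.
\end{proof}

\begin{prop}\label{traj}
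Assume \emph{(H)} and let $\delta>0$. There is a plane wave $\ov u$ on some $[0,T]$, equal to $u^*$ near $0$ and $T$, with $\sup_t\|\ov u(t)-u^*\|_{H^s(Q)}\le\delta$ and with no ray trapped on $[0,T]$. It can be chosen equal to a fixed state $u^0$, with $A_1(u^0)$ invertible, on an arbitrarily long time interval.
\end{prop}

\begin{proof}
Fix a unit vector $\eta$. Take a $\delta/2$-accessible $u^0$ from (H), and $w$ from Proposition \ref{kick} with $\vep$ small. We claim that there are $R>0$ and a conic neighborhood $W$ of $\eta$ such that no ray of $w$ with $\xi'\in W\cup\{0\}$ is trapped on $[-T_0-R,T_0+R]$.

Otherwise there are such rays $z_l$, with $R_l\to\infty$ and with $W_l$ shrinking to the half-line through $\eta$. Normalize them by $|\xi_l(0)|=1$. For $t\le-T_0$ the covector $(\tau_l,\xi_l)$ is constant, and $\dot x_1$ lies in the interval
\[
\{e\cdot SA_1e:\ e\in\ker P,\ e\cdot Se=1\}.
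\]
Averaging in time shows that this interval meets $[-L/R_l,L/R_l]$. The same holds for $t\ge T_0$. By (R3) we obtain a ray trapped on $[-T_0,T_0]$, glancing at both ends, with $\xi'\in[0,\infty)\eta$. As $A_1(u^0)$ is invertible, $\xi'\ne0$. This contradicts Proposition \ref{kick} and proves the claim.

Now go from $u^*$ to $u^0$, follow $w$ on $[-T_0-R,T_0+R]$, and return to $u^*$ by means of the symmetry $(t,x_1)\mapsto(-t,L-x_1)$. Finitely many of the cones $W$ cover $\R^{d-1}\setminus\{0\}$. Let $\ov u$ be the concatenation of the corresponding loops. Along any ray $\xi'$ is constant, so one of the loops expels it. Finally, $R$ may be increased at will.
\end{proof}

\section{Proof of Theorem \ref{main}}

We regard $\ov Q$ as a subset of the torus $M=(\R/(L+2)\mathbb Z)\times\T^{d-1}$.

Let $y_l\rightharpoonup0$ in $L^2_{loc}(O)$, where $O\subset\R\times M$ is open. After extraction, $y_l$ has a \emph{defect measure} $\mu\ge0$ on the cosphere bundle of $O$ \cite{Gerard,Tartar}. It is defined by $\langle Gy_l,y_l\rangle\to\int g\,d\mu$, for all scalar classical pseudodifferential operators $G$ of order $0$ with compactly supported kernel and principal symbol $g$. We view $\supp\mu$ as a conic set. The following result is proved in Appendix A.

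\begin{prop}\label{defect}
Let $u_l\to u$ in $W^{1,\infty}(O)$, with values in a compact subset of $\Omega$ and with $u\in C^1$. Let $y_l$ be finite tuples of $\R^n$-valued functions. Assume that $y_l$ and
\[
r_l:=S(u_l)\Big(\pa_t+\sum A_j(u_l)\pa_j\Big)y_l
\]
tend weakly to $0$ in $L^2_{loc}(O)$, with defect measures $\mu$ and $\mu_r$. Then $\mu$ is carried by the characteristic set of $u$. If $\mu_r\le C\mu$, then every point of $\supp\mu$ lies on a ray of $u$ contained in $\supp\mu$. This ray continues in both time directions as long as $(t,x)$ stays in a compact subset of $O$.
\end{prop}

\begin{prop}\label{local}
Let $\ov u$ be a smooth solution of \eqref{sys} on $[0,T]\times\ov Q$. Assume that:
\begin{itemize}
\item[\rm(a)] no ray of $\ov u$ is trapped on $[0,T]$;
\item[\rm(b)] there are $\sigma>0$ and an interval $I\subset(0,T)$, longer than $2L/\sigma$, such that $\ov u$ extends analytically near $I\times\ov Q$ and the eigenvalues of $A_1(\ov u)$ have modulus at least $\sigma$ there.
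\end{itemize}
Then for every $\kappa>0$ there is $\nu>0$ with the following property. If $\vph,\psi$ are $\nu$-close to $\ov u(0),\ov u(T)$ in $H^s(Q)$, then \eqref{sys} has a solution $u\in C^0H^s\cap C^1H^{s-1}$ with $u(0)=\vph$, $u(T)=\psi$ and $\sup_t\|u-\ov u\|_{H^s(Q)}\le\kappa$.
\end{prop}

\begin{proof}
Extend $\ov u$ smoothly to $[0,T]\times M$ with values in $\Omega$. After shrinking $I$ slightly, we can keep the analytic extension near $I\times\ov Q$. Choose a smooth $\chi\ge0$ on $M$ whose zero set is $\ov Q$. We may assume that $\kappa$ is small. Let $\mathcal B_\kappa$ be the set of $v$ on $[0,T]\times M$ such that
\[
\|v-\ov u\|_{L^\infty H^s}+\|\pa_t(v-\ov u)\|_{L^\infty H^{s-1}}\le\kappa .
\]
For $v\in\mathcal B_\kappa$, set
\[
\mathcal L_vw=\pa_tw+\sum_jA_j(v)\pa_jw+\sum_j\Big(\int_0^1A_j'(\ov u+\theta(v-\ov u))w\,d\theta\Big)\pa_j\ov u .
\]
Then $\mathcal L_u(u-\ov u)=\mathcal N(u)-\mathcal N(\ov u)$. The Cauchy problem for $\mathcal L_v$ is well posed in $H^s$, uniformly in $v$ \cite{Kato}.

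\medskip\noindent\emph{Step 1: the adjoint system.}
Let $J=(1-\Delta_x)^{s/2}$. The commutator estimate $\|[J,a]\pa_jw\|_{L^2}\le C\|a\|_{H^s}\|w\|_{H^s}$ gives
\[
J\mathcal L_vJ^{-1}=\pa_t+\sum A_j(v)\pa_j+R_v(t),\qquad \|R_v-R_{\ov u}\|_{L^2\to L^2}\le C\kappa .
\]
Here $R_{\ov u}(t)$ is a smooth family of classical pseudodifferential operators of order $0$ in $x$. Write a solution of the adjoint equation as $S(v)y$. Since $A_j^{tr}S=SA_j$, this equation becomes
\begin{equation}\label{adj}
S(v)\Big(\pa_t+\sum A_j(v)\pa_j\Big)y+K_v(t)y=0,
\end{equation}
where $K_v$ has the same properties as $R_v$. By the energy estimate, the norms $\|y(t)\|_{L^2}$ at different times are uniformly comparable.

\medskip\noindent\emph{Step 2: observability.}
We claim that for $\kappa$ small, all $v\in\mathcal B_\kappa$ and all solutions $y\in C^0L^2$ of \eqref{adj},
\begin{equation}\label{obs}
\|y\|_{L^2((0,T)\times M)}\le C\|J^{-1}\chi JS(v)y\|_{L^2((0,T)\times M)} .
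\end{equation}
If not, there are $v_l\in\mathcal B_{1/l}$ and solutions $y_l$ of norm $1$ for which the norm on the right tends to $0$. We may assume that $y_l\rightharpoonup y$.

The distribution $Z=JS(\ov u)y$ solves $\mathcal L_{\ov u}^*Z=0$ and is supported in $\{0\le x_1\le L\}$. Choose a smooth $\gamma$ on $\ov I$ with $|\gamma'|<\sigma$, negative at the endpoints and larger than $L$ at the midpoint. The surfaces $x_1=\gamma(t)-r$, $r\ge0$, are noncharacteristic, and they miss $\supp Z$ for large $r$. Holmgren's theorem excludes a first contact as $r$ decreases to $0$. So $Z$ vanishes near the midpoint of $I$, and hence everywhere. Thus $y=0$.

Since $\pa_ty_l$ is bounded in $L^2H^{-1}$, we get $y_l\to0$ in $L^2H^{-1}$. The operator $J^{-1}\chi J-\chi$ has order $-1$, so $\chi y_l\to0$ in $L^2$. Therefore the defect measure $\mu$ of $y_l$ lies over $\ov Q$. It is not zero, because $\|y_l(t)\|_{L^2}$ is bounded below.

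By Proposition \ref{defect}, $|\tau|\le C|\xi|$ on $\supp\mu$. After a cutoff in time, we may thus apply to $y_l$ a Fourier multiplier of order $0$ that vanishes conically near $\xi=0$, with an error tending to $0$ in $L^2$. Composed with this multiplier, $K_{\ov u}$ is pseudodifferential of order $0$ in $(t,x)$. Hence the defect measure of $K_{v_l}y_l=K_{\ov u}y_l+o(1)$ is at most $C\mu$. Proposition \ref{defect} now gives a ray trapped on $[0,T]$, contrary to (a). This proves \eqref{obs}.

\medskip\noindent\emph{Step 3: the fixed point.}
By duality, \eqref{obs} implies that for all $w_0,w_1\in H^s(M)$ there is a solution of $\mathcal L_vw=\chi f$ with $w(0)=w_0$ and $w(T)=w_1$. The control of least $L^2H^s$ norm is $f=J^{-2}\chi JS(v)y$, for a solution $y$ of \eqref{adj}. It is therefore bounded in time, and uniformly in $v$,
\[
\|f\|_{L^\infty H^s}+\|w\|_{L^\infty H^s}+\|\pa_tw\|_{L^\infty H^{s-1}}\le C(\|w_0\|_{H^s}+\|w_1\|_{H^s}).
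\]

Take for $w_0,w_1$ extensions of $\vph-\ov u(0)$ and $\psi-\ov u(T)$ of norm $O(\nu)$. Let $\mathcal T(v)$ be the set of all $\ov u+w\in\mathcal B_\kappa$ such that $w$ has these end values and $\mathcal L_vw=\chi f$ for some $f$ with $\|f\|_{L^\infty H^s}\le1$. This set is convex, and it is nonempty for $\nu$ small. The set $\mathcal B_\kappa$ is convex and compact in $C^0H^{s-1}$. By weak-$*$ compactness of the controls, $\mathcal T$ has a closed graph.

The Kakutani--Fan--Glicksberg theorem gives $u\in\mathcal T(u)$. Then $\mathcal N(u)=0$ in $Q$. The linear theory gives $u\in C^0H^s$, and the equation gives $u\in C^1H^{s-1}(Q)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}:} Apply Proposition \ref{traj} with $\delta/2$. The trajectory satisfies (a), and it satisfies (b) on a long interval where it is constant. Proposition \ref{local} with $\kappa=\delta/2$ concludes the proof.\qed

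\section{Proof of Theorem \ref{iff}}

We first describe the glancing modes at most states. Here $d\ge2$ is arbitrary.

\begin{prop}\label{branches}
Assume that the $A_j$ are analytic, the multiplicities are constant and $A_1(u^*)$ is invertible. Fix $\eta\ne0$. There are a ball $B$ centered at $u^*$ and a dense open set $B'\subset B$ with the following properties. Near each point of $B'$, the glancing modes with $\xi'=\eta$ form finitely many analytic branches, and near each branch
\begin{equation}\label{factor}
V(u,q,\eta)=a(u,q)\,(q-k(u))^m,\qquad a\neq0,\quad m\ge1 .
\end{equation}
If $\alpha$, or both $\alpha$ and $\beta$, vanish on an open set for one of these branches, then this branch extends analytically to $B$ with the same identities.
\end{prop}

\begin{proof}
For $B$ small, the real zeros of the nonzero analytic functions $V(u,\cdot,\eta)$ lie in a fixed interval $[-C_0,C_0]$. By Rouch\'e's theorem their number, counted with multiplicity, is upper semicontinuous. So it is locally constant on a dense open set. On that set no real zero becomes complex. Hence the number of distinct real zeros is lower semicontinuous there, and locally constant on a dense open subset $B'$. On $B'$ the zeros do not split. The implicit function theorem for $\pa_q^{m-1}V$ gives $k$ and \eqref{factor}.

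Since $V=0$ on a branch, $\nabla\omega=\nabla_u\la$. So $\alpha=0$ near $u^0$ means
\[
\nabla k=\nabla_u\la(u,k,\eta)\,A_1(u)^{-1}.
\]
Integrate this equation along the segments from $u^0$. As $|k(u^0)|\le C_0$, this defines an analytic extension of $k$ to all of $B$, provided that $B$ was chosen small enough. Analytic identities extend with it.
\end{proof}

From now on the assumptions of Theorem \ref{iff} are in force. Each ray follows a single eigenvalue. Near a glancing mode we may assume $\xi_2>0$, and we put $q=\xi_1/\xi_2$. With $\la$ evaluated at $(u,q,1)$, (R2) becomes
\begin{equation}\label{rays}
\dot x_1=V,\qquad\dot x_2=\la-qV,\qquad\dot q=-\nabla_u\la\,(\pa_1u-q\pa_2u).
\end{equation}
Let $u$ be a $C^1$ solution of \eqref{sys} and let $p=q-k(u)$ for some branch. At $p=0$,
\[
\dot p=-\nabla\omega\,(\pa_1u-k\pa_2u)-\nabla k\,(\pa_tu+\omega\pa_2u).
\]
Eliminating $\pa_tu$ by \eqref{sys}, we obtain in general
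\begin{equation}\label{force}
\dot p=\alpha\,(\pa_1u-k\pa_2u)+\beta\,\pa_2u+O(|p|\,|\nabla_xu|).
\end{equation}

\noindent{\bf Proof of necessity.}
Suppose that a branch near $u^*$ has $\alpha\equiv\beta\equiv0$, and that the system is controllable. Take $\delta$ so small that the controlled solutions stay in a compact part of the domain of the branch. Let $T,\nu$ correspond to $\delta$.

At $u^*$, let $r\ne0$ be in the kernel of $D:=kA_1+A_2-\omega I$. By \eqref{V} there is $r'$ with $Dr'=A_1r$. Let $0\ne\gamma\in C_c^\infty(0,L)$ be small, put $\phi=k(u^*)x_1+x_2-\omega(u^*)t$, and define for $t\le0$
\begin{equation}\label{packet}
u_l=u^*+l^{-s}\re\Big[e^{\ii l\phi}\big(\gamma(x_1)r+\ii l^{-1}\gamma'(x_1)r'\big)\Big],\qquad l\in\mathbb N,\ l\ge1 .
\end{equation}
Then $\|u_l(0)-u^*\|_{H^s}\le\nu$ and $\|\mathcal N(u_l)\|_{H^s}=O(1/l)$. Continue $u_l$ on $[0,T]$ by a controlled solution ending at $u^*$, and by $u^*$ afterwards.

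On $O=(-1,T+1)\times Q$, a subsequence converges in $C^0H^{s'}$ for all $s'<s$. By the equation it also converges in $W^{1,\infty}$. The limit $u\in L^\infty H^s$ is a $C^1$ solution, equal to $u^*$ for $t\notin(0,T)$.

The tuple $U_l=\nabla_x^su_l$ satisfies
\[
\Big(\pa_t+\sum A_j(u_l)\pa_j\Big)U_l+\mathcal C(u_l,\nabla_xu_l)U_l=f_l ,
\]
with $\mathcal C$ smooth. Here $f_l$ consists of $\nabla_x^s\mathcal N(u_l)$ and of products of derivatives of order at most $s-1$. By Sobolev embedding, $f_l$ converges strongly in $L^2$. The tuple $U=\nabla_x^su$ satisfies the limit equation.

Let $U^{(l)}$ be mollifications of $U$ whose scale tends to $0$ so slowly that $(A_j(u_l)-A_j(u))\pa_jU^{(l)}\to0$ in $L^2_{loc}$. By Friedrichs' lemma, $y_l=U_l-U^{(l)}\rightharpoonup0$ satisfies
\[
\Big(\pa_t+\sum A_j(u_l)\pa_j\Big)y_l+\mathcal C(u,\nabla_xu)y_l\to0\quad\text{in }L^2_{loc}(O).
\]
So Proposition \ref{defect} applies. For $t<0$, the measure $\mu$ is nonzero and is carried by the directions $\pm d\phi$ over $x_1\in\supp\gamma$. Follow a ray in $\supp\mu$ from such a point. It starts with $p=0$, and \eqref{force} gives $\dot p=O(|p|)$. Hence $p\equiv0$ and $x_1$ is constant. The ray thus reaches $t>T$, where $\mu=0$. This is a contradiction.\qed

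\medskip
For sufficiency, plane waves are not enough. We also use oblique waves, whose effect on rays is governed by the following system.

\begin{prop}\label{ode}
Let $a\neq0$, let $m\ge1$ be an integer and let $E$ be a real vector space of finite dimension. Let $f(X,\zeta)$ be a nowhere vanishing linear form on $E$, smooth in $(X,\zeta)\in\R\times\T$. There are $\Theta>0$ and a nonempty open set of $c\in L^1(0,\Theta;E)$ for which no solution of
\begin{equation}\label{model}
X'=aY^m,\qquad Y'=f(X,\zeta)\,c(\theta),\qquad\zeta'=0
\end{equation}
has $X(\theta)\in[0,L]$ for all $\theta\in[0,\Theta]$.
\end{prop}

\begin{proof}
Changing $f$ outside $[0,L]$, we may assume that it is independent of $X$ near $\pm\infty$. Consider first the equation $X'=a(f(X,\zeta)c(\theta))^m$. We find one control that makes all its solutions leave $[0,L]$ at some time.

If $m$ is even, let $c$ cycle rapidly through a basis of $E$. The averaged velocity has the sign of $a$ and is bounded away from zero, which suffices.

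If $m$ is odd, we use a covering argument familiar from the return method for the Euler equations \cite{CoronBook}. Given $(X_0,\zeta_0)$, choose $c$ with $f(X_0+a\theta,\zeta_0)c(\theta)=1$ until the solution is outside $[0,L]$. Then apply $-c$ in reverse order. This takes a neighborhood of $(X_0,\zeta_0)$ out of $[0,L]$ and brings every point back to its initial position. Finitely many such loops deal with all of $[0,L]\times\T$.

By convergence of Euler's scheme, there are thus $c_1,\dots,c_K\in E$ such that every sequence
\begin{equation}\label{euler}
X_j=X_{j-1}+a\big(f(X_{j-1},\zeta)c_j\big)^m,\qquad X_0\in[0,L],
\end{equation}
has a term outside $[0,L]$, with a uniform margin.

Return to \eqref{model}. First take $c=0$ for one unit of time. Solutions that remain in $[0,L]$ have $|aY^m|\le L$. Next apply $c=Nc_1/\vep$ for a time $\vep$, and then $c=0$ for a time $N^{-m}$. As $\vep\to0$, this moves $X$ by
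\[
a\big(f(X,\zeta)c_1+Y/N\big)^m+o(1).
\]
For $N$ large, it realizes the first step of \eqref{euler} with an arbitrarily small error, and $Y$ satisfies a new uniform bound. Repeating this with larger and larger $N$ gives the required control.

Finally, a solution that stays in $[0,L]$ has $|aY^m|\le L/\Theta$ at some time. Such solutions are therefore compact when $c$ converges in $L^1$. This proves openness.
\end{proof}

\noindent{\bf Proof of sufficiency.}
By Proposition \ref{branches} there is $u^0\in B'$, as close to $u^*$ as we wish, at which $(\alpha,\beta)\ne0$ on every branch.

\medskip\noindent\emph{Step 1: analytic solutions.}
We solve \eqref{sys} with Cauchy data $u=g(t,x_2)$ on $x_1=0$. The Cauchy--Kovalevskaya theorem gives a uniform radius of existence for data that are holomorphic in a unit polydisc and uniformly close to $u^0$. The system is invariant under dilations. So there is $\rho>0$ such that data close to $u^0$ in a polydisc $\Delta$ of radius $\rho$ give a uniformly bounded solution in a polydisc of radius $L+1$.

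Suppose that $g$ is real on $\R^2$, periodic in $x_2$, and holomorphic and uniformly close to $u^0$ in all such $\Delta$ with real centers. Then the local solutions patch together to a real analytic solution on $\R\times(-1,L+1)\times\T$.

The local solution depends holomorphically on $g\in H^\infty(\Delta)$, and constant data give constant solutions. Let $\Delta$ be centered at $(t,x_2)$, and put $o=\sup_\Delta|g-g(t,x_2)|$. Cauchy's estimates give, for $-1/2\le x_1\le L+1/2$,
\begin{equation}\label{CK}
\begin{gathered}
|\nabla^r(u-u^0)|\le C_r\sup_\Delta|g-u^0|,\qquad|\nabla u|\le Co,\\
|\nabla u-\nabla u^{lin}|\le Co\sup_\Delta|g-u^0| .
\end{gathered}
\end{equation}
Here $u^{lin}$ solves the system with coefficients frozen at $u^0$ and the same data. It depends linearly and boundedly on $g\in H^\infty(\Delta)$.

\medskip\noindent\emph{Step 2: one branch.}
Fix a branch, and denote values at $u^0$ by a subscript $0$. Fix $r_0>0$ so that \eqref{factor} holds with $|a|$ bounded below for $|q-k_0|\le r_0$ and $u$ near $u^0$. A ray is \emph{near the branch} if it follows its eigenvalue and $|q-k_0|\le r_0$. Let $h>0$ be small, and let $A_1,A_2$ be evaluated at $u^0$.

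If $\alpha_0\ne0$, take $E=\R^n$ and
\[
g=u^0+h\,b(h^mt),\qquad c:=b',\qquad fc:=-\alpha_0A_1^{-1}c .
\]
If $\alpha_0=0$, then $\beta_0\neq0$. Take $E=\mathbb C^n$, $G=A_1^{-1}(\omega_0I-A_2)$ and
\[
g=u^0+h^{m+1}\re\big[e^{\ii(x_2-\omega_0t)}c(h^mt)\big],\qquad
f(X,\zeta)c:=\re\big[\ii e^{\ii(\zeta-k_0X)}\beta_0e^{\ii XG}c\big].
\]
In both cases $f$ never vanishes. By density, we can choose $b$, respectively $c$, of the form $e^{-\theta^2}$ times a polynomial, with $c|_{(0,\Theta)}$ in the open set of Proposition \ref{ode}. Then $g$ extends to an entire function. By \eqref{CK}, the solution $w$ tends rapidly to $u^0$ as $|t|\to\infty$, with all derivatives. Moreover
\begin{equation}\label{small}
w-u^0=O(h)\ \text{ in every }C^r,\qquad o=O(h^{m+1}),\qquad\int_\R\sup_{x_2}o\,dt=O(h).
\end{equation}

We claim that for small $h$ no ray of $w$ near the branch is trapped on $[0,\Theta h^{-m}]$. Along such a ray, $\dot p=O(h^{m+1})$ by \eqref{force}, and $|\dot x_1|\le Lh^m/\Theta$ at some time. By \eqref{factor}, $p=O(h)$ throughout. Put
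\[
\theta=h^mt,\qquad X=x_1,\qquad Y=p/h,\qquad\zeta=x_2+k_0x_1-\omega_0t .
\]
Then $dX/d\theta=a_0Y^m+o(1)$.

In the first case, \eqref{CK} gives $\pa_1w=-h^{m+1}(A_1^{-1}c(\theta)+o(1))$, and $\pa_2w=0$. The variable $\zeta$ plays no role. In the second case, $e^{\ii(x_2-\omega_0t)}e^{\ii x_1G}c$ solves the frozen system for every constant $c$. So \eqref{CK} gives
\[
\pa_2w=h^{m+1}\Big(\re\big[\ii e^{\ii(x_2-\omega_0t)}e^{\ii x_1G}c(\theta)\big]+o(1)\Big).
\]
In this case $w-u^0=O(h^{m+1})$, and \eqref{rays} and \eqref{factor} give
\[
\dot\zeta=(\la-\omega_0)+(k_0-q)V=O(h^{m+1}),
\]
so that $d\zeta/d\theta=O(h)$.

In both cases, \eqref{force} yields $dY/d\theta=f(X,\zeta)c(\theta)+o(1)$. Trapped rays for a sequence $h\to0$ would thus give a solution of \eqref{model} that stays in $[0,L]$. This proves the claim.

\medskip\noindent\emph{Step 3: all branches.}
Let $g_i,w_i$ be given by Step 2 for the $i$-th branch, with one small fixed $h$. Let $\ov u_R$ be the solution with data
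\[
u^0+\sum_i\big(g_i(t-iR,x_2)-u^0\big).
\]
By (R1), \eqref{CK} and \eqref{small}, the total variation of $\xi/|\xi|$ along any trapped ray is $O(h)$, uniformly in $R$.

Suppose that a ray is trapped on all of $\R$. As $t\to-\infty$, its direction and its velocity $\dot x_1$ converge, and the limit of $\dot x_1$ must be $0$. So the limit direction is glancing. For $h$ small, the ray stays near the corresponding branch $i$ at all times. As $R\to\infty$, $\ov u_R(\cdot+iR)\to w_i$ in $C^1$ on bounded time intervals. By (R3) and Step 2, such rays cannot exist for a sequence $R\to\infty$.

Fix $R$ large and put $\ov u=\ov u_R$. By (R3) again, there is $T_1$ such that no ray is trapped on $[-T_1,T_1]$. Increasing $T_1$, we also have (b). So Proposition \ref{local} applies to $\ov u$ on $[-T_1,T_1]$. Note that $\ov u-u^0=O(h)$ in $H^s(Q)$.

\medskip\noindent\emph{Step 4: the tails.}
Extend $\ov u$ to $\R\times M$ by cutting off $\ov u-u^0$ in $x_1$. If $\mathcal N(u)=\mathcal N(\ov u)$ on $M$, then $u$ solves \eqref{sys} in $Q$. Let $\mathcal E(t)$ be the $H^s$ norm of $u-\ov u$, weighted by $S(u)$. While $\mathcal E$ is small, the usual energy estimate reads
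\[
|\mathcal E'|\le C\big(\|\nabla_{t,x}\ov u(t)\|_{C^s}+\mathcal E\big)\mathcal E .
\]
The first term in parentheses is integrable on $\R$. Let $T_2$ be large, and let $u(-T_2)$ be $T_2^{-2}$-close to $u^0$ in $H^s(M)$. Since $\ov u-u^0$ decays rapidly, a continuity argument shows that $u$ exists on $[-T_2,-T_1]$ and that $\mathcal E\le CT_2^{-2}$ there. For $T_2$ large, $u(-T_1)$ lies in the neighborhood required by Proposition \ref{local}.

Finally, Proposition \ref{plane} joins $u^*$ to $u^0$ by a small plane wave. By the same energy estimate, any $\vph$ close enough to $u^*$ is carried along this wave to a state as close to $u^0$ as required. We treat $\psi$ in the same way, backward in time, and connect the two resulting states by Proposition \ref{local}. The whole solution is $\delta$-close to $u^*$ if $|u^0-u^*|$, $h$, $\kappa$, $T_2^{-1}$ and $\nu$ are chosen small, in this order.\qed

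\section{Some models}

In Models 1--3 we check (H1), so $p=V$ and $\ell=\pa_{\xi_1}V\,\nabla_u\la+\nabla_uV\,A_1$.

\medskip\noindent{\bf Model 1:} the two-dimensional Saint-Venant equations. With $c=\sqrt{gH}>0$, they read
\[
\pa_tc+v\cdot\nabla c+\tfrac c2\operatorname{div}v=0,\qquad\pa_tv+v\cdot\nabla v+2c\nabla c=0 .
\]
The eigenvalues are $v\cdot\xi$ and $v\cdot\xi\pm c|\xi|$. Let $e_c$ be the coordinate vector of $c$. The first eigenvalue is glancing when $v_1=0$, and then $\ell e_c=2c$. The others have glancing modes when $|v_1|\le c$, and there
\[
\ell e_c=c\,(3-2v_1^2/c^2)>0 .
\]
So Theorem \ref{main} applies at every constant state.

If $v_2^*=0$, the result also holds in $(0,L)\times(0,\pi)$ with impermeable side walls, for data whose extensions ($c,v_1$ even and $v_2$ odd in $x_2$) belong to $H^s(Q)$. Indeed, $A_1$ preserves the plane $\{v_2=0\}$ and $\ell$ does not vanish identically on it. So $\ov u$ can be built with $v_2=0$. In Proposition \ref{local} we then restrict $\mathcal B_\kappa$ to symmetric functions and symmetrize the linear solutions.

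\medskip\noindent{\bf Model 2:} full polytropic gas dynamics for $d=2,3$, with pressure $\mathsf p$, velocity $v$ and entropy $\mathsf s$ as unknowns. The eigenvalues are as in Model 1, with $c$ the sound speed. For $\la=v\cdot\xi$ and $v_1=0$ we have $\ell=\rho^{-1}d\mathsf p\neq0$. For a glancing acoustic mode with $\xi'\ne0$, let $e$ be the velocity increment $(0,\xi')$. Then $A_1e=v_1e$ and $\nabla_uV\cdot e=0$, so
\[
\ell e=\pm c\,|\xi'|^4/|\xi|^3\ne0 .
\]
If $\xi'=0$, then $|v_1|=c$ and $|\ell e_{\mathsf s}|=c\,|\pa c/\pa\mathsf s|\ne0$. So (H1) holds at every constant state away from vacuum.

\medskip\noindent{\bf Model 3:} a relativistic perfect fluid with $\mathsf p=c^2\rho$, $0<c<1$, near a state of rest with $\rho>0$. The system is symmetrizable \cite{MU}. Its eigenvalues are $v\cdot\xi$ and $\pm c|\xi|+(1-c^2)v\cdot\xi+O(|v|^2|\xi|)$. At rest, the first has $\ell=d\mathsf p/(\rho+\mathsf p)$. The others are glancing for $\xi_1=0$, and there $\ell e=\pm c(1-c^2)|\xi'|$, with $e$ as in Model 2. So (H1) holds.

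\medskip\noindent{\bf Model 4:} a symmetric system that shows both sides of Theorem \ref{iff}. For $\gamma\in\R$ and $u^*=0$, let
\[
A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}1+u_1&-u_2\\-u_2&-1+\gamma u_1\end{pmatrix}.
\]
There are two glancing branches. Both have $k=u_2$, and their cut-off frequencies are $\omega_+=1+u_1$ and $\omega_-=-1+\gamma u_1$. From \eqref{ab},
\[
\alpha_+=0,\quad\beta_+=(0,\omega_--\omega_+)\ne0,\qquad\alpha_-=(1-\gamma,0),\quad\beta_-=0 .
\]
Since $\alpha_+\equiv0$, hypothesis (H) fails for every $\gamma$. By Theorem \ref{iff}, the system is locally exactly controllable at $0$ if and only if $\gamma\neq1$.

\appendix
\section{Proof of Proposition \ref{defect}}

Write $\mathcal P_l=S(u_l)(\pa_t+\sum A_j(u_l)\pa_j)=\sum_{j=0}^da^j_l\pa_j$, where $\pa_0=\pa_t$. The matrices $a_l^j$ are symmetric and converge in $W^{1,\infty}$. Let $\mathcal P$ be the limit operator. Then $\mathcal Py_l\to0$ in $H^{-1}_{loc}$. By the localization principle \cite{Gerard,Tartar}, the matrix defect measure of $y_l$, summed over the tuple, has the form $\mathcal M\mu$, where $\mathcal M\ge0$, $\tr\mathcal M=1$ and $P\mathcal M=0$. This proves the first claim.

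Let $G$ be scalar and self-adjoint, of order $0$, with compactly supported kernel and principal symbol $g\ge0$. Integration by parts, justified by Friedrichs' lemma, gives
\[
2\re\langle r_l,Gy_l\rangle=\langle[G,\mathcal P_l]y_l,y_l\rangle-\sum_j\langle(\pa_ja_l^j)Gy_l,y_l\rangle .
\]
The Calder\'on--Coifman--Meyer estimate \cite{CM} states that $\|[G,a\pa_j]\|_{L^2\to L^2}\le C_G\|a\|_{W^{1,\infty}}$. It allows us to replace $\mathcal P_l$ by $\mathcal P$ in the commutator, and then to approximate the $C^1$ coefficients of $\mathcal P$ by smooth ones. Using the Cauchy--Schwarz inequality and $\mu_r\le C\mu$, we obtain
\begin{equation}\label{transport}
\Big|\int\tr\big(\{P,g\}\mathcal M\big)\,d\mu\Big|\le C\int g\,d\mu,
\end{equation}
with $C$ independent of $g$. Here $\{P,g\}=\nabla_{\tau,\xi}P\cdot\nabla_{t,x}g-\nabla_{t,x}P\cdot\nabla_{\tau,\xi}g$.

We now use the viability theorem (\cite[Chapter 3]{Aubin}, \cite[Chapter 4]{CLSW}). Let $\Sigma$ be locally closed, and let $F$ be upper semicontinuous on $\Sigma$ with nonempty compact convex values. A vector $\mathbf n$ is a proximal normal at $z_0\in\Sigma$ if $\mathbf n\cdot(z-z_0)\le C_1|z-z_0|^2$ for $z\in\Sigma$ near $z_0$. The theorem states that, if for all such $z_0$ and $\mathbf n$ some $f\in F(z_0)$ has $\mathbf n\cdot f\le0$, then from every point of $\Sigma$ starts a local solution of $\dot z\in F(z)$ that stays in $\Sigma$.

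Take $\Sigma=\supp\mu$, and suppose that a proximal normal satisfies $\mathbf n\cdot f>0$ for all $f\in F(z_0)$. On $\{|(\tau,\xi)|=|(\tau_0,\xi_0)|\}$ define
\[
\Phi(z)=\mathbf n\cdot(z-z_0)-(C_1+1)|z-z_0|^2,
\]
and extend $\Phi$ as a function homogeneous of degree $0$. Since $\Sigma$ is conic, $\mathbf n$ is orthogonal to the radial direction, so $\nabla\Phi(z_0)=\mathbf n$. Up to dilations, $\Phi|_\Sigma$ has a strict local maximum $0$ at $z_0$. By upper semicontinuity, $\tr(\{P,\Phi\}\mathcal M)\ge c_1>0$ almost everywhere near $z_0$.

Let $\vartheta(r)=e^{-1/r}$ for $r>0$ and $\vartheta(r)=0$ otherwise. Take $g=\vartheta(\Phi+\vep)$, multiplied by a fixed cutoff equal to $1$ near $z_0$. For small $\vep$, the derivatives of the cutoff do not contribute on $\Sigma$. Since $\vartheta'\ge\vep^{-2}\vartheta$ on $(0,\vep]$, inequality \eqref{transport} gives
\[
c_1\vep^{-2}\int g\,d\mu\le C\int g\,d\mu .
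\]
This is impossible for small $\vep$, because $\int g\,d\mu>0$.

So the viability condition holds for $F$. The same argument proves it for $-F$. The resulting local rays can be continued as stated, because $\Sigma$ is closed and (R1) keeps $|\xi|$ away from $0$ and $\infty$.\qed

\end{document}
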